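# Smallest envelope dimension in expectile regression under rescaling of the predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** In envelope expectile regression (EER), the dimension of the envelope depends on the units of the $p$ predictors. We ask how small it can be made by changing the units alone. Let $\kappa>1$ bound the condition number of the predictor correlation matrix, and let $\tau$ be the smallest share of the variance of the linear predictor that is unique to one variable. For every coefficient vector outside finitely many hyperplanes, some positive rescaling gives an exact envelope of dimension at most

$$1+\left\lfloor \operatorname{arcosh}(\tau^{-1/2})\Big/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right\rfloor .$$

Each threshold in this bound is sharp. The proof uses a forward selection by sign-constrained least squares, which is shown to converge at the Chebyshev rate. As a consequence, for independent responses with bounded Fisher information, an EER model of logarithmic dimension fits the sample exactly in some units with high probability, provided that the conditioning and the signal-to-noise ratio are bounded. Two expectile levels behave differently. For almost every parameter value their envelope dimensions add up to at least $p+1$ in all units, and this is attained up to the logarithmic terms above. We do not bound the size of the rescaling.

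**Keywords and phrases:** Envelope model, expectile regression, partial least squares, diagonal scaling, total positivity.

## 1. Introduction

Expectile regression (ER; [15]) relates a conditional expectile of a response $Y$ to a predictor vector $X\in\mathbb R^p$. Varying the expectile level shows how the predictors act on different parts of the response distribution. Envelope methods ([5]) gain efficiency by confining a coefficient vector to a reducing subspace of a covariance matrix. For the predictor covariance matrix, this is the population model behind partial least squares (PLS; [11, 4]). Chen, Su, Yang and Ding [3] combined the two ideas in envelope expectile regression (EER), estimated by the generalized method of moments (GMM). The smaller the envelope, the more restrictions the model places on ER.

Their analysis of the state.x77 data contains an observation that deserves further study. With the four predictors in their original units, the selected dimension is four at every level examined. After standardization it is one or two ([3], Section 6.1 and Supplement, Section 5). Standardization is only one of many possible choices of units. How small can the envelope be made if the units are chosen freely? Equivalently, how much does a small envelope say about the regression itself?

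The dependence of envelopes on scale is well known. [6, 7] introduced scaled envelopes, in which a positive diagonal scaling is estimated along with the other parameters. With a single response, a parameter count suggests that the $p-1$ free scales cancel all the restrictions of a one-dimensional envelope. But such a count is local and ignores the positivity of the scales. We will see that there are open sets of regressions for which no rescaling reduces the dimension at all. [12] showed that predictor envelopes in fixed units can have many more degrees of freedom than their dimension suggests.

A second line of work treats PLS as the conjugate gradient method ([16]). The classical Chebyshev bound ([10]), and related results for PLS ([1, 8]), show that a few components *approximate* the coefficient vector well. They do not give a small envelope, since exact recovery generically takes $p$ components. The theory of diagonal preconditioning ([18]) is mainly concerned with the condition number. We are not aware of an earlier general bound, other than $p$, on the exact dimension attainable by rescaling.

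In this paper we show that rescaling turns the Chebyshev approximation bound into a bound on the exact envelope dimension, and that the resulting thresholds are sharp. In numerical terms, for a generic right-hand side there is a positive diagonal preconditioner with which conjugate gradients terminates exactly within the stated number of steps. We then use a feature of ER that mean regression lacks, namely the availability of several levels. A small envelope at one level can be produced by the units alone, but small envelopes at two levels in common units generically cannot.

Section 2 formulates the problem, and Section 3 constructs the units. Section 4 gives the bound, its sharpness and its consequence for estimation. Section 5 returns to the state.x77 data, Section 6 treats several levels, and Section 7 lists open questions. The proofs are collected in the supplementary material at the end.

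We write $[p]=\{1,\dots,p\}$, and $\mathbb R^S$ for the vectors supported on $S\subset[p]$. The matrix $\Sigma$ is always positive definite, and $\|x\|_\Sigma^2=x^T\Sigma x$. The set of diagonal matrices with positive diagonal entries is denoted by $\mathcal D$.

## 2. Envelope expectile regression and the choice of units

### 2.1. Envelope expectile regression

At level $\pi\in(0,1)$, ER models the conditional expectile as $f_\pi(Y|X)=\mu_\pi+\beta_\pi^TX$. The ER estimator $(\tilde\mu_\pi,\tilde\beta_\pi)$ minimizes $\sum_i\phi_\pi(Y_i-\mu-\beta^TX_i)$, where $\phi_\pi(z)=|\pi-I(z<0)|z^2$. We drop the subscript $\pi$ while the level is fixed.

Let $\Sigma=\operatorname{var}(X)$. The envelope is the smallest reducing subspace of $\Sigma$ that contains $\beta$. It equals $\operatorname{span}(\beta,\Sigma\beta,\Sigma^2\beta,\dots)$, and its dimension is the number of eigenspaces of $\Sigma$ on which $\beta$ has a nonzero projection.

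For estimation, [3] stack the ER normal equations with the equations that match the mean and covariance of $X$ to their sample versions. Write the stacked system as $e_n(\theta)=0$. The $k$-dimensional EER estimator minimizes $e_n(\theta)^T\hat\Delta e_n(\theta)$, for a positive definite weight $\hat\Delta$, subject to $\beta$ lying in a $k$-dimensional reducing subspace of $\Sigma$.

### 2.2. Change of units

Replacing $X$ by $DX$, with $D\in\mathcal D$, replaces $(\Sigma,\beta)$ by $(D\Sigma D,D^{-1}\beta)$. Since $D(D\Sigma D)^iD^{-1}=(D^2\Sigma)^i$, the envelope dimension in the new units is

$$u(D;\beta)=\dim\operatorname{span}\{(D^2\Sigma)^i\beta:\ i\ge0\}. \tag{2.1}$$

Our object of study is

$$u^*(\Sigma,\beta)=\min_{D\in\mathcal D}u(D;\beta).$$

For $S\subset[p]$, let $\beta^S$ be the $\Sigma$-orthogonal projection of $\beta$ on $\mathbb R^S$, and put

$$r^S=\Sigma(\beta-\beta^S),\qquad q(S)=\|\beta-\beta^S\|_\Sigma^2 .$$

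Thus $\beta^S$ is the least squares coefficient of the linear predictor $\beta^TX$ on $X_S$, and $q(S)$ is the residual variance. The vector $r^S$ contains the covariances of the predictors with that residual, and it vanishes on $S$. For $\beta\neq0$, define

$$\tau=\tau(\Sigma,\beta)=\min_j\frac{q([p]\setminus\{j\})}{q(\emptyset)}=\min_j\frac{\beta_j^2}{(\Sigma^{-1})_{jj}\,\beta^T\Sigma\beta}. \tag{2.2}$$

We call a nonempty set $B$, disjoint from $S$, *concordant after $S$* if

$$r^S_j\,\beta_j^{S\cup B}>0\quad\text{for all } j\in B.$$

This means that when the block $B$ is added to $S$, each new predictor receives a coefficient with the sign of its covariance with the previous residual. The quantities $u^*$, $q$ and $\tau$, and the property of concordance, do not depend on the initial units.

**Remark 1.** Suppose that $\beta$ has no zero entries. By (2.1), $u^*=1$ if and only if $\beta_j(\Sigma\beta)_j>0$ for every $j$. In that case we can take $D_{jj}^2=\beta_j/(\Sigma\beta)_j$. So a single sign reversal between a coefficient and its marginal covariance excludes dimension one in all units.

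We use the following conditions.

(C1) The number $\kappa>1$ bounds the condition number of $D_0\Sigma D_0$ for some $D_0\in\mathcal D$. For example, it may bound the condition number of the correlation matrix.

(C2) $r_j^S\neq0$ for every $S\subset[p]$ and every $j\notin S$.

Each $r^S_j$ with $j\notin S$ is a nonzero linear function of $\beta$. Hence, for every $\Sigma$, condition (C2) excludes only finitely many hyperplanes. It implies $\tau>0$. Throughout, we set

$$\rho=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad K(\kappa,\tau)=1+\left\lfloor\frac{\operatorname{arcosh}(\tau^{-1/2})}{\rho}\right\rfloor .$$

Note that $\kappa=\coth^2(\rho/2)$ and $\rho\ge2/\sqrt\kappa$.

## 3. Construction of the units

We first divide the predictors into a few concordant blocks, and then give each block its own order of magnitude. The blocks are selected as follows.

**Step 1:** Start from a set $S_0$, normally empty, and put $t=0$.

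**Step 2:** Minimize $\|\beta-x\|_\Sigma$ over all $x$ such that $r_j^{S_t}x_j\ge0$ for every $j\notin S_t$. The entries of $x$ in $S_t$ are unrestricted.

**Step 3:** Put $B_{t+1}=\{j\notin S_t:x_j\ne0\}$ and $S_{t+1}=S_t\cup B_{t+1}$. Stop if $S_{t+1}=[p]$. Otherwise increase $t$ by one and return to Step 2.

Step 2 is a nonnegative least squares problem ([13]) after a change of signs.

**Lemma 1.** *Assume (C1) and (C2), and let $S_0\ne[p]$. Each block $B_{t+1}$ is concordant after $S_t$, and after $k$ steps*

$$q(S_k)\le q(S_0)/\cosh^2(k\rho). \tag{3.1}$$

*The selection stops after at most $K(\kappa,\tau)$ blocks.*

The proof of Lemma 1 is given in Section S.1. Inequality (3.1) is exactly the worst-case bound for conjugate gradients, although the selection has no momentum term. The acceleration comes from the optimality conditions in Step 2. They force the residual covariance of each unselected predictor to change sign at every step.

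The next lemma converts blocks into units. We state it for several coefficient vectors because Section 6 needs this generality.

**Lemma 2.** *Let $\beta_1,\dots,\beta_L\in\mathbb R^p$. Let $B_1,\dots,B_m$ partition $[p]$, with $S_0=\emptyset$ and $S_a=B_1\cup\dots\cup B_a$. Suppose that each $B_a$ is concordant after $S_{a-1}$ for one of the vectors, say $\beta_{\ell(a)}$. Then there is a $D\in\mathcal D$ such that, for every $l$,*

$$u(D;\beta_l)\le\#\{a:\ell(a)=l\}+\sum_{a:\,\ell(a)\ne l}|B_a| .$$

The proof of Lemma 2 is given in Section S.2. For $L=1$, the lemma says that each concordant block costs one dimension, whatever its size. The use of a graded diagonal scaling to separate eigenvalues goes back to Fisher and Fuller [9]. Here the scales within each block are also adjusted, so that the reduction is exact.

## 4. Theoretical results

We begin with the upper bound.

**Theorem 1.** *Under (C1) and (C2),*

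$$u^*(\Sigma,\beta)\le K(\kappa,\tau)\le1+\frac{\sqrt\kappa}{4}\log\frac4\tau .$$

*In particular, $u^*\le k$ whenever $\tau\cosh^2(k\rho)>1$.*

The proof of Theorem 1 is given in Section S.3. The number of predictors enters only through $\tau$. For instance, if $\kappa=4$ and $\tau\ge10^{-6}$, then seven dimensions suffice. If $\kappa$ is bounded and $\tau\geq p^{-c}$ for a constant $c$, then $u^*=O(\log p)$. In any prescribed units for which $\Sigma$ has distinct eigenvalues, the dimension is $p$ for almost every $\beta$.

**Remark 2.** If (C2) fails but $\tau>0$, we obtain the weaker bound

$$u^*\le1+\left\lfloor\log(\tau^{-1/2})\Big/\log\frac{\kappa+1}{\kappa-1}\right\rfloor .$$

This is also proved in Section S.3.

The thresholds in Theorem 1 cannot be improved, even if we discard a further null set of parameters.

**Theorem 2.** *Let $\kappa>1$, $1\le k<p$ and $t>0$ satisfy*

$$t\{\cosh^2(k\rho)+p-k-1\}<1. \tag{4.1}$$

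*Then there are a matrix $\Sigma$ with condition number less than $\kappa$ and a nonempty open set of vectors $\beta$ for which $\tau(\Sigma,\beta)>t$ and $u^*(\Sigma,\beta)\ge k+1$. If $p=k+1$, the set can be taken open in $(\Sigma,\beta)$ jointly.*

The proof of Theorem 2 is given in Section S.4. For $p=k+1$, condition (4.1) reads $t\cosh^2(k\rho)<1$, which is the reverse of the condition in Theorem 1. In that case no rescaling achieves any reduction.

The bound is also accurate when $p$ is much larger than the dimension. Fix $\kappa$, and let $t=p^{-c}$ with $c>1$. Since $\cosh(x+\rho)\ge\cosh x\cosh\rho$ for $x\ge0$, condition (4.1) holds with $k=K(\kappa,t)-2$ for all large $p$. The worst-case value of $u^*$ under (C1), (C2) and $\tau\ge t$ is then $K(\kappa,t)$ or $K(\kappa,t)-1$.

We now turn to estimation. We condition on $X_1,\dots,X_n$, and assume that their sample covariance matrix $S_X$ is nonsingular. Let $\kappa_n>1$ bound the condition number of the sample correlation matrix. Put

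$$K_n=K\{\kappa_n,\tau(S_X,\tilde\beta_\pi)\},\qquad \omega=\frac{\max(\pi,1-\pi)}{\min(\pi,1-\pi)},$$

and let $s_Y^2$ be the sample variance of the responses. Sample moments use the divisor $n$.

**Theorem 3.** *(a) Suppose that $(Y_1,\dots,Y_n)$ has a density. Then almost surely there is a $D\in\mathcal D$, depending on the data, with the following property. For every $k$ with $K_n\le k\le p$ and every positive definite weight, the $k$-dimensional EER criterion for the data $(DX_i,Y_i)$ has minimum zero. The EER estimator, expressed in the original units, is the ER estimator.*

*(b) Suppose that the $Y_i$ are independent and have absolutely continuous densities $g_i$ with $\int (g_i')^2/g_i\le\sigma^{-2}$. Then, for $0<\delta<1$, with probability at least $1-\delta$,*

$$K_n\le1+\frac{\sqrt{\kappa_n}}2\log\frac{4p\,s_Y\sqrt{n\kappa_n\omega}}{\delta\sigma}.$$

The proof of Theorem 3 is given in Section S.5. The theorem assumes neither an envelope structure nor a linear expectile model. At a fixed level, with $\kappa_n$ and $s_Y/\sigma$ bounded, an EER model of dimension $O(\log n)$ fits perfectly in some units with high probability. If the units are estimated by minimizing the GMM criterion, then every dimension $k\ge K_n$ returns the ER estimator. This does not conflict with the efficiency results of [3], which concern units fixed in advance.

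## 5. Data analysis

We illustrate the construction on state.x77. The standardized predictors are population, income, illiteracy and frost, in this order. To two decimals, their correlation matrix is

$$R=\begin{pmatrix}1&0.21&0.11&-0.33\\0.21&1&-0.44&0.23\\0.11&-0.44&1&-0.67\\-0.33&0.23&-0.67&1\end{pmatrix}.$$

Table 1 takes the ER coefficients from Table 4 of [3]. The other entries are computed from these rounded values.

**Table 1.** *Smallest dimension at which EER fits exactly in some units.*

| $\pi$ | $\tilde\beta_\pi$ | $R\tilde\beta_\pi$ | $u^*$ |
|---|---|---|---|
| 0.10 | (1.288, −0.698, 2.010, −0.480) | (1.52, −1.42, 2.78, −2.41) | 1 |
| 0.25 | (1.152, −0.403, 2.227, −0.280) | (1.40, −1.21, 2.72, −2.24) | 1 |
| 0.50 | (0.999, 0.040, 2.525, 0.030) | (1.28, −0.85, 2.60, −1.98) | 2 |
| 0.75 | (0.921, 0.338, 2.729, 0.271) | (1.20, −0.61, 2.50, −1.78) | 2 |
| 0.90 | (0.791, 0.441, 2.794, 0.410) | (1.06, −0.53, 2.41, −1.62) | 2 |

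At the two lower levels all signs agree, so Remark 1 gives $u^*=1$. At $\pi=0.10$, for example, it suffices to multiply the standardized predictors by about $(0.92,0.70,0.85,0.45)$.

At the other levels, income and frost reverse sign, so $u^*\ge2$. The block {population, illiteracy} is concordant after the empty set. Given this block, the partial covariance matrix of income and frost is close to $\operatorname{diag}(0.74,0.48)$, with an off-diagonal entry below $0.01$ in absolute value. Hence {income, frost} is concordant after it, and Lemma 2 gives $u^*=2$.

Thus, at each level taken alone, a dimension of one or two can be obtained by choosing the units.

## 6. Extension to several expectile levels

The units in Table 1 change with the level, whereas in practice one choice serves all levels. Write $\beta_l$ for the coefficient vector at level $\pi_l$.

For two distinct levels, every triple $(\Sigma,\beta_1,\beta_2)$ arises in a linear expectile model. To see this, take a bounded $X$ with covariance $\Sigma$, and let

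$$Y=\alpha_1^TX+(c+\alpha_2^TX)\epsilon,$$

where $\epsilon$ is standard normal and independent of $X$, and $c$ is large. Then $\beta_\pi=\alpha_1+f_\pi(\epsilon)\alpha_2$, and we can solve for $\alpha_1$ and $\alpha_2$.

**Theorem 4.** *(a) Let $k_1,k_2\geq0$ be integers with $k_1+k_2\le p$. Consider the triples $(\Sigma,\beta_1,\beta_2)$ for which some $D\in\mathcal D$ gives both $u(D;\beta_1)\le k_1$ and $u(D;\beta_2)\le k_2$. They form a semialgebraic set of codimension at least $p+1-k_1-k_2$. Consequently, for Lebesgue-almost every triple,*

$$u(D;\beta_1)+u(D;\beta_2)\ge p+1\quad\text{for all }D\in\mathcal D .$$

*(b) Assume (C1), and assume (C2) for each of $\beta_1,\dots,\beta_L$. Put $K_l=K\{\kappa,\tau(\Sigma,\beta_l)\}$. For any nonnegative integers $s_1,\dots,s_L$ with sum $p$, there is a $D\in\mathcal D$ such that*

$$u(D;\beta_l)\le p-s_l+K_l,\qquad l=1,\dots,L .$$

The proof of Theorem 4 is given in Section S.6. For two levels, the two parts determine the attainable dimensions up to the terms $K_l$. In particular, under (C1) and for almost every triple,

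$$\frac{p+1}2\le\min_{D\in\mathcal D}\max_{l=1,2}u(D;\beta_l)\le\left\lceil\frac p2\right\rceil+\max(K_1,K_2).$$

Passing from one level to two therefore raises the attainable dimension from at most $K(\kappa,\tau)$ to about $p/2$. Small envelopes at two levels restrict the parameters even when the units are free. The almost-everywhere conclusion does not cover homoscedastic models, in which $\beta_1=\beta_2$ and Theorem 1 applies to both levels at once.

## 7. Discussion and future work

We have found the sharp thresholds, in terms of $\kappa$ and $\tau$, for the envelope dimension that a change of units can guarantee at one expectile level. For a generic well-conditioned regression with no extremely weak predictor, a small envelope exists in some units. The content of a single-level EER model then lies in the units in which it is assumed to hold. Requiring small envelopes at two levels in common units gives a restriction that does not depend on this choice.

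Several questions remain open. Our construction may separate the blocks by many orders of magnitude, and it would be useful to know what a bounded rescaling can achieve. The selection in Section 3 is optimal in the worst case, but we do not claim that it finds $u^*$ for each regression. Finally, for $L\ge3$ levels, Theorem 4 places the smallest common dimension between about $p/2$ and $p(1-1/L)$. Rescalings that create repeated eigenvalues act on all levels together, and may be the way to close this gap.

## Supplementary Material: technical proofs

### S.1. Proof of Lemma 1

The sets $S_t$ and the values $q(S_t)$ do not depend on the units. We may therefore assume that $\Sigma$ itself has condition number at most $\kappa$. Write

$$e_t=\beta-\beta^{S_t},\qquad r_t=\Sigma e_t,\qquad q_t=q(S_t).$$

Let $x$ be the minimizer in Step 2, and put $z=\Sigma(\beta-x)$. By (C2), $r_{t,j}\ne0$ for $j\notin S_t$. The optimality conditions are therefore

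$$z_j=0\quad(j\in S_{t+1}),\qquad r_{t,j}z_j\le0\quad(j\notin S_{t+1}).$$

Since $x\in\mathbb R^{S_{t+1}}$, the first condition gives $x=\beta^{S_{t+1}}$ and $z=r_{t+1}$. If $B_{t+1}$ were empty, then $z=r_t$, and the second condition would contradict (C2). For $j\in B_{t+1}$ we have $r_{t,j}x_j>0$. Hence the block is concordant.

The second condition and (C2) also show that the numbers $r_{0,j},r_{1,j},\dots$ alternate strictly in sign until $j$ is selected. From then on they are zero. It follows that, for any $c_0,\dots,c_k\ge0$ and every $j$,

$$\Big|\sum_{t=0}^kc_tr_{t,j}\Big|\le\sum_{t=0}^kc_t|r_{t,j}|=\Big|\sum_{t=0}^k(-1)^tc_tr_{t,j}\Big| .$$

Put $v=\sum_tc_te_t$ and $w=\sum_t(-1)^tc_te_t$. The last display gives $\|\Sigma v\|\le\|\Sigma w\|$ in Euclidean norm. Therefore

$$\|v\|_\Sigma^2\le\frac{\|\Sigma v\|^2}{\lambda_{\min}(\Sigma)}\le\frac{\|\Sigma w\|^2}{\lambda_{\min}(\Sigma)}\le\kappa\|w\|_\Sigma^2. \tag{S.1}$$

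The spaces $\mathbb R^{S_t}$ are nested. Thus the vectors $e_s-e_{s+1}$, $0\le s<k$, and $e_k$ are mutually $\Sigma$-orthogonal, with squared norms $q_s-q_{s+1}$ and $q_k$. Define the partial sums

$$a_s=\sum_{t\le s}c_t,\qquad b_s=\sum_{t\le s}(-1)^tc_t .$$

Expanding $v$ and $w$ in these orthogonal vectors turns (S.1) into

$$\sum_{s<k}(a_s^2-\kappa b_s^2)(q_s-q_{s+1})+(a_k^2-\kappa b_k^2)q_k\le0. \tag{S.2}$$

For $k\ge1$, choose $c_0=1$, $c_t=2\cosh(t\rho)$ for $0<t<k$, and $c_k=\cosh(k\rho)$. The sums telescope. For $s<k$,

$$a_s=\frac{\sinh\{(s+\frac12)\rho\}}{\sinh(\rho/2)},\qquad b_s=(-1)^s\frac{\cosh\{(s+\frac12)\rho\}}{\cosh(\rho/2)},$$

while

$$a_k=\sinh(k\rho)\coth(\rho/2),\qquad b_k=(-1)^k\sinh(k\rho)\tanh(\rho/2).$$

Since $\kappa=\coth^2(\rho/2)$, we obtain

$$a_s^2-\kappa b_s^2=-\frac1{\sinh^2(\rho/2)}\quad(s<k),\qquad a_k^2-\kappa b_k^2=\frac{\sinh^2(k\rho)}{\sinh^2(\rho/2)} .$$

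So (S.2) says that $\sinh^2(k\rho)\,q_k\le q_0-q_k$, which is (3.1).

Finally, suppose that $S_k\ne[p]$, and take $j\notin S_k$. Then

$$q_k\ge q([p]\setminus\{j\})\ge\tau q(\emptyset)\ge\tau q_0>0 .$$

Together with (3.1), this gives $\cosh(k\rho)\le\tau^{-1/2}$, that is, $k\le K(\kappa,\tau)-1$. Hence there are at most $K(\kappa,\tau)$ blocks. ∎

### S.2. Proof of Lemma 2

Partition $p\times p$ matrices according to $B_1,\dots,B_m$. Write $V_{ba}$ for a block and $V_{\cdot a}$ for a block column. We consider matrices $V$ with $V_{aa}=I$ for all $a$, and regard their off-diagonal blocks as the unknowns.

Let $\mathcal L(V)$ be the collection of blocks $V_{ba}$ for $b>a$ and $(\Sigma V)_{ba}$ for $b<a$. This is an affine map between spaces of equal dimension. Its linear part is injective, because each principal submatrix $\Sigma_{S_{a-1}S_{a-1}}$ is nonsingular. Thus $\mathcal L(V)=0$ has a unique solution $V^0$.

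The matrix $V^0$ is block upper triangular and invertible. The columns of $V^0_{\cdot a}$ span the $\Sigma$-orthogonal complement of $\mathbb R^{S_{a-1}}$ in $\mathbb R^{S_a}$. The block $(\Sigma V^0)_{aa}$ is a Schur complement in $\Sigma_{S_aS_a}$, and so it is invertible.

For $V$ near $V^0$, define

$$c_a(V)=(V^{-1}\beta_{\ell(a)})_{B_a},\qquad N_a(V)=\operatorname{diag}\left(\frac{\{(\Sigma V)_{aa}c_a\}_j}{(c_a)_j}\right)_{j\in B_a},\qquad T_a(V)=N_a^{-1}(\Sigma V)_{aa}.$$

We check that these are well defined. At $V^0$, with projections and residuals taken for $\beta=\beta_{\ell(a)}$, we have $V^0_{\cdot a}c_a=\beta^{S_a}-\beta^{S_{a-1}}$. Reading the rows in $B_a$, before and after multiplication by $\Sigma$, gives

$$c_a=(\beta^{S_a})_{B_a},\qquad(\Sigma V^0)_{aa}c_a=(r^{S_{a-1}})_{B_a}.$$

By concordance, $c_a$ has no zero entry and $N_a$ has positive diagonal at $V^0$. Hence $N_a$ and $T_a$ are smooth near $V^0$, with $N_a$ positive and $T_a$ invertible. By construction,

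$$T_ac_a=c_a. \tag{S.3}$$

For a real parameter $\varepsilon$, consider the equations

$$\begin{aligned}V_{ba}&=\varepsilon^{\,b-a}N_b^{-1}(\Sigma V)_{ba}T_a^{-1}&&(b>a),\\(\Sigma V)_{ba}&=\varepsilon^{\,a-b}N_bV_{ba}T_a&&(b<a).\end{aligned}$$

They have the form $\mathcal L(V)=\varepsilon F(V,\varepsilon)$, with $F$ smooth near $(V^0,0)$. By the implicit function theorem, they have a solution near $V^0$ for all small $\varepsilon$. Fix such an $\varepsilon>0$.

The equations, together with the definition of $T_a$, say that $(\Sigma V)_{ba}=\varepsilon^{a-b}N_bV_{ba}T_a$ for all $a$ and $b$. Define $D\in\mathcal D$ by

$$D^2=\operatorname{diag}(\varepsilon N_1^{-1},\dots,\varepsilon^mN_m^{-1}).$$

Then

$$D^2\Sigma V_{\cdot a}=\varepsilon^aV_{\cdot a}T_a,\qquad a=1,\dots,m.$$

So the column space of $V_{\cdot a}$ is invariant under $D^2\Sigma$ and has dimension $|B_a|$.

Now write $\beta_l=\sum_aV_{\cdot a}(V^{-1}\beta_l)_{B_a}$. If $\ell(a)=l$, the $a$th term is $V_{\cdot a}c_a$, which is an eigenvector of $D^2\Sigma$ by (S.3). Each other term lies in an invariant subspace of dimension $|B_a|$. Thus $\beta_l$ lies in an invariant subspace of the stated dimension, and (2.1) completes the proof. ∎

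### S.3. Proofs of Theorem 1 and Remark 2

Apply Lemma 1 with $S_0=\emptyset$, and then Lemma 2 with $L=1$. This gives $u^*\le K(\kappa,\tau)$. The second inequality follows from $\operatorname{arcosh}x\le\log(2x)$ and $\rho\ge2/\sqrt\kappa$. For an integer $k\geq 1$, the condition $\tau\cosh^2(k\rho)>1$ is equivalent to $k\ge K(\kappa,\tau)$. ∎

For Remark 2, again work in units with condition number at most $\kappa$. In Step 2, add the constraint $x_j=0$ whenever $j\notin S_t$ and $r_j^{S_t}=0$. The minimizer is still $\beta^{S_{t+1}}$, and every selected coordinate satisfies $r_j^{S_t}x_j>0$.

The feasible set contains $\beta^{S_t}+hr^{S_t}$ for all $h\ge0$. Hence the step is at least as good as steepest descent with exact line search. By the Kantorovich inequality,

$$q(S_{t+1})\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2q(S_t).$$

While $S_t\ne[p]$, we have $q(S_t)\ge\tau q(\emptyset)>0$. So each block is nonempty and concordant, and the number of blocks is at most the stated bound. Lemma 2 does not require (C2), and the result follows. ∎

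### S.4. Proof of Theorem 2

We start from a tridiagonal worst case for conjugate gradients (compare [10]) and perturb it to a totally positive matrix. A matrix is *strictly totally positive* (STP) if all its minors are positive. We use three classical facts from [17].

1. A positive definite tridiagonal matrix with nonnegative entries has only nonnegative minors.
2. For $0<h<1$, the matrix $G_h=(h^{(i-j)^2})$ is STP.
3. If $C$ is a rectangular STP matrix and $v\ne0$, then $S^+(Cv)\le S^-(v)$. Here $S^-$ counts sign changes after zeros are deleted, and $S^+$ is the largest number of sign changes obtainable by assigning signs to the zeros.

Choose $\kappa'\in(1,\kappa)$ so close to $\kappa$ that (4.1) still holds with the corresponding $\rho'$.

First let $p=k+1$, with coordinates indexed by $0,\dots,k$. Let $P$ be the transition matrix of the reflecting random walk: $P_{01}=P_{k,k-1}=1$, and $P_{i,i\pm1}=1/2$ for $0<i<k$. Put

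$$J_{ij}=(P_{ij}P_{ji})^{1/2},\qquad \Sigma=(\cosh\rho')I+J,\qquad \beta=\Sigma^{-1}\gamma,\qquad\gamma=(1,0,\dots,0)^T .$$

The symmetric matrix $J$ is diagonally similar to $P$ and to $-P$. Its eigenvalues lie in $[-1,1]$, so $\Sigma$ has condition number at most $\coth^2(\rho'/2)=\kappa'$.

Let $H=\{(\cosh\rho')I-P\}^{-1}$, which is diagonally similar to $\Sigma^{-1}$. Column $j$ of $H$ is proportional to the vector with entries

$$\cosh\{\min(i,j)\rho'\}\cosh[\{k-\max(i,j)\}\rho'],\qquad i=0,\dots,k.$$

Indeed, every row of $(\cosh\rho')I-P$ other than row $j$ annihilates this vector. The $j$th ratio in (2.2) is therefore

$$\frac{(\Sigma^{-1})_{0j}(\Sigma^{-1})_{j0}}{(\Sigma^{-1})_{00}(\Sigma^{-1})_{jj}}=\frac{H_{0j}H_{j0}}{H_{00}H_{jj}}=\frac{\cosh\{(k-j)\rho'\}}{\cosh(j\rho')\cosh(k\rho')}.$$

This is smallest at $j=k$. Hence $\tau(\Sigma,\beta)=1/\cosh^2(k\rho')>t$.

For large $c$, the matrix

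$$A=\begin{pmatrix}c&\gamma^T\\\gamma&\Sigma\end{pmatrix}$$

is positive definite and tridiagonal, with nonnegative entries. By facts 1 and 2 and the Cauchy–Binet formula, $G_hAG_h$ is symmetric and STP. It tends to $A$ as $h\to0$. Read off a new $\gamma$ and $\Sigma$ from its blocks, and put $\beta=\Sigma^{-1}\gamma$.

By continuity, we obtain a nonempty open set of pairs $(\Sigma,\beta)$, arbitrarily near the original pair, with three properties: the condition number is less than $\kappa$, we have $\tau>t$, and the $(p+1)\times p$ matrix

$$C=\begin{pmatrix}(\Sigma\beta)^T\\\Sigma\end{pmatrix}$$

is STP.

Suppose that $u(D;\beta)<p$ for such a pair and some $D\in\mathcal D$. The orthogonal complement of the envelope then contains an eigenvector $w$ of $D\Sigma D$, with eigenvalue $\lambda>0$ and $w^TD^{-1}\beta=0$. For $v=Dw$, we have

$$\Sigma v=\lambda D^{-2}v,\qquad \beta^T\Sigma v=\lambda\beta^TD^{-1}w=0 .$$

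Thus $Cv$ consists of a zero followed by a vector with the signs of $v$. This gives $S^+(Cv)\ge S^-(v)+1$, contradicting fact 3. So $u^*=p=k+1$.

Now let $p>k+1$. Take a pair $(\Sigma_1,\beta_1)$ of dimension $k+1$ from the open set above, with $\tau_1=\tau(\Sigma_1,\beta_1)$ close to $1/\cosh^2(k\rho')$. Let $\lambda$ be an eigenvalue of $\Sigma_1$, and put

$$\Sigma=\operatorname{diag}(\Sigma_1,\lambda I_{p-k-1}),\qquad\beta=(\beta_1^T,b,\dots,b)^T,\qquad\lambda b^2=\tau_1\beta_1^T\Sigma_1\beta_1 .$$

The condition number is unchanged, and

$$\tau(\Sigma,\beta)=(\tau_1^{-1}+p-k-1)^{-1}>t .$$

For every $D$, the space in (2.1) projects onto the corresponding space for the first diagonal block, which has dimension $k+1$. Hence $u^*\ge k+1$. Both conclusions persist when $\beta$ is perturbed slightly. ∎

### S.5. Proof of Theorem 3

(a) Let $W$ be the design matrix with rows $(1,X_i^T)$, and let $y=(Y_1,\dots,Y_n)^T$. The ER objective is strictly convex. Its minimizer satisfies

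$$(\tilde\mu,\tilde\beta^T)^T=(W^T\Lambda W)^{-1}W^T\Lambda y$$

for one of finitely many diagonal matrices $\Lambda$ with entries in $\{\pi,1-\pi\}$. Each of these linear maps of $y$ is surjective. So $\tilde\beta$ lies in any given hyperplane with probability zero, and $(S_X,\tilde\beta)$ satisfies (C2) almost surely.

By Theorem 1, there is a $D$ such that $D^{-1}\tilde\beta$ lies in a reducing subspace of $DS_XD$ of dimension at most $K_n$. Adding eigenvectors gives a reducing subspace of any dimension $k$ between $K_n$ and $p$. For the rescaled data, the unique zero of $e_n$ is

$$(\tilde\mu,\ D^{-1}\tilde\beta,\ DS_XD,\ D\bar X).$$

This point belongs to the $k$-dimensional model. It is therefore the unique minimizer of the criterion for any positive definite weight.

(b) Fix $j$, and let $x\in\mathbb R^n$ be the centered $j$th predictor. Then $\|x\|^2=ns_{jj}$, where $s_{jj}=(S_X)_{jj}$. Regression equivariance gives $\tilde\beta_j(y+hx)=\tilde\beta_j(y)+h$.

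Let $g=\prod_ig_i$ be the density of $y$. It is integrable and has an integrable weak gradient. On almost every line $h\mapsto y+hx$, the supremum of $g$ is thus at most $\frac12\int|x^T\nabla g(y+hx)|\,dh$. On each such line, the event $|\tilde\beta_j|\le\eta$ corresponds to an interval of $h$ of length $2\eta$. Integrating over the lines gives

$$\Pr(|\tilde\beta_j|\le\eta)\le\eta\int|x^T\nabla g|=\eta\,\mathrm E\Big|\sum_ix_i\frac{g_i'(Y_i)}{g_i(Y_i)}\Big|\le\frac{\eta\sqrt{ns_{jj}}}\sigma .$$

The last step uses the independence and zero means of the scores. By a union bound, with probability at least $1-\delta$,

$$\tilde\beta_j^2s_{jj}\ge\frac{\delta^2\sigma^2}{np^2}\quad\text{for all }j.$$

The largest eigenvalue of a correlation matrix is at least one, so $(S_X^{-1})_{jj}\le\kappa_n/s_{jj}$.

Let $\hat y$ be the vector of ER fitted values. Comparing the ER objective with its value at the constant fit $\bar Y$ gives $\|y-\hat y\|^2\le\omega ns_Y^2$. The triangle inequality for the sample standard deviation then gives

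$$(\tilde\beta^TS_X\tilde\beta)^{1/2}\le(1+\sqrt\omega)s_Y\le2\sqrt\omega\,s_Y .$$

Substituting these three bounds in (2.2), we find

$$\tau(S_X,\tilde\beta)^{-1/2}\le\frac{2p\,s_Y\sqrt{n\kappa_n\omega}}{\delta\sigma}.$$

The claim follows from $K(\kappa,\tau)\le1+\frac12\sqrt\kappa\log(2\tau^{-1/2})$. ∎

### S.6. Proof of Theorem 4

(a) Let $\mathcal A$ be the set of triples with $u(I;\beta_l)\le k_l$ for $l=1,2$. It is semialgebraic. We stratify it by the eigenvalue multiplicities $m_1,\dots,m_s$ of $\Sigma$.

Matrices with these multiplicities are described by $s$ eigenvalues and an orthogonal decomposition of $\mathbb R^p$. As in the classical count of [19], their codimension among symmetric matrices is

$$\sum_{i=1}^s\frac{(m_i-1)(m_i+2)}2\ge2\sum_{i=1}^s(m_i-1)=2(p-s).$$

For a fixed such $\Sigma$, the condition $u(I;\beta_l)\le k_l$ requires $\beta_l$ to be orthogonal to at least $s-k_l$ eigenspaces. This defines a finite union of subspaces, each of codimension at least $\max(s-k_l,0)$. Hence every stratum of $\mathcal A$ has codimension at least

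$$2(p-s)+(s-k_1)+(s-k_2)=2p-k_1-k_2 .$$

Multiplying $D$ by a positive scalar does not change (2.1), so we may require $D_{11}=1$. The set in the theorem is then the image of $\mathcal A\times(0,\infty)^{p-1}$ under the semialgebraic map

$$(\Sigma,\beta_1,\beta_2,D)\mapsto(D^{-1}\Sigma D^{-1},D\beta_1,D\beta_2).$$

Such an image is semialgebraic, and its dimension is at most that of the domain ([2], Chapter 2). Its codimension is therefore at least $2p-k_1-k_2-(p-1)$, as claimed. This number is positive, so the set is Lebesgue null. Taking the union over the finitely many pairs $(k_1,k_2)$ gives the last assertion of (a).

(b) We first show that concordant blocks can be trimmed, using Leamer's observation on deleting the least significant variable ([14]). Let $B$ be concordant after $S$ for a vector $\beta$, with $|B|\ge2$. Put $x=\beta^{S\cup B}$ and $H=(\Sigma_{S\cup B,S\cup B})^{-1}$, and choose $j\in B$ to minimize $x_j^2/H_{jj}$.

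Deleting $j$ changes each coefficient $x_i$, $i\in B\setminus\{j\}$, to $x_i-H_{ij}x_j/H_{jj}$. Since $H$ is positive definite and $x_j\ne0$,

$$\left|\frac{H_{ij}x_j}{H_{jj}}\right|<\left(\frac{H_{ii}}{H_{jj}}\right)^{1/2}|x_j|\le|x_i| .$$

No sign changes, and $r^S$ is unaffected. So $B\setminus\{j\}$ is concordant after $S$. By repetition, $B$ contains a concordant block of every smaller positive size.

Now take $l=1,\dots,L$ in turn, skipping those with $s_l=0$. Run the selection of Section 3 for $\beta_l$, starting from the predictors already chosen. Stop as soon as at least $s_l$ new predictors have been selected, and trim the last block so that exactly $s_l$ remain. By Lemma 1, this uses at most $K_l$ blocks. Label each of them by $l$.

The resulting blocks partition $[p]$, and those with labels other than $l$ contain $p-s_l$ predictors in total. Lemma 2 gives a single $D$ with $u(D;\beta_l)\le K_l+p-s_l$ for all $l$. ∎
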